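# Lottery Tickets at Kaiming Initialization: Polynomial Over-Parameterization is Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Pensia et al. proved that a random ReLU network can be pruned to approximate any target that is narrower by a logarithmic factor. Their theorem takes the random weights to be of order one. Their experiments use the much smaller weights of Kaiming initialization, and later work moves between the two settings by rescaling. We determine what pruning achieves when nothing is rescaled. To approximate a $d\times d$ layer to error $\epsilon$ in high dimension, a two-layer Kaiming-initialized ReLU network needs width $\widetilde\Theta(d\,\epsilon^{-3/2})$, where only powers of $\log(1/\epsilon)$ are hidden. Logarithmic over-parameterization therefore fails. The cause is the activation: with a linear hidden layer and the same weights, the optimal width is $\Theta(d\log(1/\epsilon))$. For deep targets, it suffices to pay the polynomial price once, in the first hidden layer.

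## 1 Introduction

The lottery ticket hypothesis of Frankle and Carbin [1] concerns sparse subnetworks that train well. Ramanujan et al. [2] found subnetworks that are accurate with no training at all, and the claim that these always exist is called the *strong* lottery ticket hypothesis. Malach et al. [3] proved it with polynomial over-parameterization. Pensia et al. [4] and Orseau et al. [5] made the dependence on the accuracy logarithmic. In particular, [4] approximates a layer of width $d$ by pruning two random layers of width $O(d\log(d/\epsilon))$, and shows by counting masks that $\Omega(d\log(1/\epsilon))$ is needed.

The construction of [4] leaves each hidden neuron with a single input. Each target weight then becomes a random SubsetSum instance, which is solved by a theorem of Lueker [6]. This requires products of two random weights to be as large as the target weights.

Under Kaiming initialization [7], a weight has variance $2/\text{fan-in}$, and these products are far too small. The usual remedy is to rescale. Fischer et al. [8] multiply the output by the product of the inverse weight scales, and Burkholz [9] uses one factor per layer. For two layers with hidden width $n$, the total factor has order $\sqrt{nd}$, so every surviving path is magnified enormously. This leads to our question:

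> *How wide must a Kaiming-initialized network be if pruning is the only operation allowed?*

A second observation in [4] turns out to be related. Their theory treats ReLU and linear hidden layers alike. In their experiments, which use Kaiming weights, ReLU did worse when few parameters were kept.

With small weights, neurons must keep many inputs to produce an output of the right size. A neuron with many inputs has a kink along a generic hyperplane, and to compute a linear map this kink has to be cancelled by other neurons. Two random neurons agree to precision $\eta$ on only about an $\eta$ fraction of their coordinates. The size of the output thus competes with the quality of the cancellation. We solve this trade-off up to logarithmic factors.

**Our Contributions:** The following statements concern two-layer networks with Kaiming initialization, and targets $x\mapsto Wx$ with $W\in\mathbb R^{d\times d}$ and $\|W\|\le1$. Theorems 1 and 3 assume $d\ge \mathrm{poly}(1/\epsilon)$.

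**Theorem 1** (informal). *A ReLU network of width $\widetilde O(d\epsilon^{-3/2})$ can be pruned to approximate any given target to error $\epsilon$.*

**Theorem 2** (informal). *With a linear hidden layer, width $O(d\log(1/\epsilon))$ suffices for all targets at once.*

**Theorem 3** (informal). *Some orthogonal target cannot be approximated to error $\epsilon$, even on average, by pruning a ReLU network of width less than $\widetilde\Omega(d\epsilon^{-3/2})$.*

Earlier lower bounds on weight pruning in this setting count subnetworks [4, 10], and counting cannot give more than a logarithm of $1/\epsilon$. The closest polynomial lower bound is that of Ferré et al. [11], who show that pruning whole *neurons* requires width of order at least $1/\epsilon$. They also argue through uncancelled kinks, and they contrast their bound with the logarithmic cost of weight pruning. Theorem 3 allows arbitrary weight masks, which can move the kinks. To our knowledge, it is the first polynomial lower bound for weight pruning in the two-layers-for-one model of [4].

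**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma(t)=\max(t,0)$. The subgaussian and subexponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. Positive constants $c,C$ depend only on the weight distribution and may change between lines. Standard concentration, net and symmetrization arguments can be found in [16, 17].

## 2 Preliminaries and Setup

Fix a symmetric distribution of variance one whose density satisfies
$$c\,\mathbf 1_{[-c,c]}(t)\le\varphi(t)\le C\exp(-ct^2).$$
Both the normal and the uniform distribution qualify. Let $U\in\mathbb R^{n\times d}$ and $V\in\mathbb R^{d\times n}$ have independent entries with this density. The Kaiming network is
$$g(x)=\sqrt{2/n}\;V\sigma\big(\sqrt{2/d}\;Ux\big)=s\,V\sigma(Ux),\qquad s=\frac{2}{\sqrt{nd}}.$$
A *pruning* of a vector or matrix sets some of its entries to zero. A pruning of $g$ is a network $\hat g(x)=s\hat V\sigma(\hat Ux)$, and its error against $W$ is $\sup_{\|x\|\le1}\|\hat g(x)-Wx\|$.

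Following the criterion in [4, Theorem 2], let $n^*(d,\epsilon)$ be the least width with this property: for each $W$ with $\|W\|\le1$, a pruning with error at most $\epsilon$ exists with probability at least $1/2$.

Throughout, $m=n/d$ is the over-parameterization factor and $L=\log m$. We write $A\lesssim B$ for $A\le L^CB$. The constant $m_0$ is a sufficiently large integer.

## 3 Lottery Tickets via Mirrored Pairs

**Theorem 1.** *Let $m\ge m_0$, $d\ge m^3$ and $\|W\|\le1$. With probability at least $1-1/d$, some pruning of $g$ satisfies*
$$\sup_{\|x\|\le1}\|\hat g(x)-Wx\|\le L^C m^{-2/3}.$$

**Theorem 2.** *Let $d\ge1$, $0<\epsilon\le1/2$ and $n\ge Cd\log(1/\epsilon)$. With probability at least $1-\epsilon$, for every $W$ with $\|W\|\le1$ there are prunings $\hat U,\hat V$ such that $\hat U$ has nonnegative entries and $\|s\hat V\hat U-W\|\le\epsilon$.*

The width in Theorem 2 is optimal, because the counting argument of [4] does not depend on the activation. Since $\hat U\ge0$, the theorem also applies to ReLU networks whose inputs are nonnegative. This is the situation after the first layer, which also plays a special role in [9].

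**Corollary 1.** *Let $\epsilon\le c$ and $d\ge\epsilon^{-5}$. Consider a target $W_l\sigma(\cdots\sigma(W_1x))$ with $d\times d$ matrices of norm at most one. Take a Kaiming ReLU network of depth $2l$ with hidden widths $n_1,d,n_2,d,\dots,n_l$, where*
$$n_1=\lceil d\epsilon^{-3/2}\log^C(1/\epsilon)\rceil,\qquad n_i=\lceil Cd\log(l/\epsilon)\rceil\quad(i\ge2).$$
*With probability at least $1-\epsilon$, it can be pruned to approximate the target to error $\epsilon$ on the unit ball.*

*Proof.* Apply Theorem 1 to the first block with error $\epsilon_1=\epsilon/4$, and Theorem 2 to the others with error $\epsilon_i=\epsilon/(4l)$. By homogeneity, the error $\delta_i$ after $i$ blocks satisfies $\delta_i\le\delta_{i-1}+\epsilon_i(1+\delta_{i-1})$. Hence $\delta_l\le\exp(\epsilon/2)-1\le\epsilon$. ∎

### 3.1 Single Layer: Pruning a Linear Network

Without the ReLU, dense neurons do no harm. A first batch of fully connected neurons supplies the magnitude of $W$ and leaves a rounding error. We then cut the inputs into two blocks, four blocks, and so on. Each level uses a new batch of neurons to correct the previous error, and shrinks the error bound by a constant factor. Appendix C gives the proof of Theorem 2.

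### 3.2 Single Pair: Pruning a ReLU Network

Two neurons with opposite incoming weights and opposite outgoing weights together compute a linear map. The "looks-linear" initialization builds such pairs into the network [12, 8, 9]. We instead obtain approximate pairs by pruning.

Given any two hidden neurons, write their rows of $U$ as $\pm a^0+e^0$ and their columns of $V$ as $\pm b^0+f^0$. The vectors $e^0,f^0$ measure the mismatch.

**Lemma 1** (Mirroring a pair). *There are constants $c_0,\tau_0\in(0,1)$ such that the following hold for $0<\eta\le\tau\le\tau_0$.*

*(i) A randomized rule marks each input $j$ and each output $i$ as* available, *independently with probability $c_0\tau\eta$. Given the marks, the pairs $(a_j^0,e_j^0)$ and $(b_i^0,f_i^0)$ at available coordinates are independent and uniform on $[-\tau,\tau]\times[-\eta,\eta]$.*

*(ii) Suppose both neurons keep the same inputs and the same outputs, and let $a,e,b,f$ be the pruned vectors. Before multiplication by $s$, the pair computes $b\langle a,x\rangle+h(x)$, where*
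$$h(x)=b\,\omega(\langle a,x\rangle,\langle e,x\rangle)+f\,\chi(\langle a,x\rangle,\langle e,x\rangle),$$
$$\omega(A,E)=\operatorname{sign}(AE)\min(|A|,|E|),\qquad \chi(A,E)=\sigma(E+A)+\sigma(E-A).$$

*Proof.* The density of $(a_j^0,e_j^0)$ is at least $c_0/4$ on $[-\tau_0,\tau_0]^2$ for suitable constants. If the pair falls in the smaller rectangle, mark it with probability $c_0/4$ divided by its density. Treat outputs in the same way. Part (ii) follows from $\sigma(E+A)-\sigma(E-A)=A+\omega(A,E)$. ∎

**Proof Sketch of Theorem 1.** Keep a fraction $p$ of the coordinates of each pair, with mismatch $\eta\approx p$. Correlating the kept outputs with $Wa$ produces a linear map of size about $\sqrt m\,p^{3/2}$. The terms $h(x)$ have random signs, and they add up to about $p^2$. Taking $p\approx m^{-1/3}$ gives a map of size one with error $m^{-2/3}$. Large entries of $W$ need a separate rule, and three more rounds remove the noise in the linear part. The full proof is in Appendix A.

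## 4 Lower Bound by Non-Cancellation

The lower bound holds for the mean-square error, and it tolerates a moderate rescaling.

**Theorem 3.** *Let $m\ge m_0$ and $d\ge m^{25}$. There is an orthogonal matrix $W$ such that, with probability at least $1-1/d$, the following holds. For all prunings $\hat U,\hat V$ and every gain $0<\gamma\le m$, with $x$ uniform on the unit sphere,*
$$\left(\mathbb E_x\Big\|\frac{\gamma}{\sqrt{nd}}\hat V\sigma(\hat Ux)-Wx\Big\|^2\right)^{1/2}\ge\min\Big\{\frac12,\ L^{-C}\gamma^{-1/3}m^{-2/3}\Big\}.$$

Kaiming initialization is the case $\gamma=2$.

**Corollary 2.** *For $\epsilon\le c$ and $d\ge\epsilon^{-40}$,*
$$d\,\epsilon^{-3/2}\log^{-C}(1/\epsilon)\le n^*(d,\epsilon)\le d\,\epsilon^{-3/2}\log^{C}(1/\epsilon).$$

*Proof.* Theorem 1 gives the upper bound. Theorem 3 handles widths $m_0d\le n\le d\epsilon^{-3/2}$. A Kaiming network with $d\le n<m_0d$ is a pruning of a network of width $m_0d$ with gain at most $2\sqrt{m_0}$, so its error is at least a constant. If $n<d$, then $\hat U$ has a kernel and the error is at least one. ∎

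**Remark 1.** Some relation between $d$ and $\epsilon$ is needed. Split $W/s$ into $\lceil1/s\rceil$ equal pieces and apply [4] to each. This gives $n^*=O(d^3\log^2(d/\epsilon))$ for every $\epsilon$. We have not optimized the exponent $40$.

**Proof Sketch:** The odd part of $\hat g$ has to produce $W$, and the even part has to vanish. A Hermite coefficient of degree $O(L)$ separates neurons that are not nearly parallel, so a neuron can only be cancelled by nearly parallel ones. No choice of masks makes this local cancellation very accurate. We show that a neuron contributing $S$ to the odd part leaves about $S^{4/3}$ uncancelled in the even part. At Kaiming scale the average of $S$ must be at least about $m^{-1/2}$, which gives $m^{-2/3}$. See Appendix B.

## 5 Discussion

At Kaiming scale, the activation of the extra hidden layer makes an exponential difference to the required width. This points in the same direction as the experiments of [4], although our results are asymptotic and say nothing directly about networks of that size.

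Three questions remain. Corollary 2 has a polylogarithmic gap. Theorem 1 treats each target separately, and we do not know whether the same width works for all targets simultaneously. Finally, Theorem 3 concerns two layers, and it would be interesting to know how the exponent $3/2$ changes with additional depth.

## A Proof of the upper bound

Divide the neurons into $\lceil L\rceil$ groups of $N=\lfloor n/(2\lceil L\rceil)\rfloor\ge d$ pairs, and delete any neurons left unused. Put
$$\alpha=\frac1{sN}\asymp Lm^{-1/2}.$$
Fix an $m^{-2}$-net $\mathcal N$ of the unit sphere with at most $(3m^2)^d$ points.

The pairs in a group are pruned independently, by the same randomized rule. Our rules keep only available coordinates and ignore the values of $e^0,f^0$ there. Given the kept sets and $(a,b)$, the kept entries of $e,f$ are therefore independent and uniform on $[-\eta,\eta]$. Since $\omega$ is odd in $E$, we have $\mathbb Eh(x)=0$.

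We say that a group *implements $R$ with error $\rho$* if
$$\Big\|s\sum_{k\le N}b_ka_k^T-R\Big\|\lesssim\rho,\qquad \max_{x\in\mathcal N}\Big\|s\sum_{k\le N}h_k(x)\Big\|\lesssim m^{-2/3},$$
and the function it computes is $CsN$-Lipschitz.

In both rules below, the vectors $a,e,b,f$ have $\psi_2$-norm at most $C$. The four matrices formed from them then have norm at most $C\sqrt N$, except with probability $C\exp(-d)$. This gives the Lipschitz condition. For the other two conditions, it suffices to test against $x,y\in\mathcal N$.

**Lemma 2** (Sampling). *Suppose that for each $x,y\in\mathcal N$ we have i.i.d. variables $Z_1,\dots,Z_N$ with $\mathbb EZ_k^2\le v^2$ and $\|Z_k\|_{\psi_1}\le K$. With probability at least $1-\exp(-d)$, all these sums satisfy*
$$s\Big|\sum_k(Z_k-\mathbb EZ_k)\Big|\lesssim v+K/\sqrt m.$$

*Proof.* Split at $|Z_k|=4KL$ and apply Cauchy–Schwarz to the tail. For $j\ge2$ this gives
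$$\mathbb E|Z_k|^j\le j!\,(4KL)^{j-2}(v^2+8K^2/m^2).$$
By Bernstein's inequality, the deviation of the sum is at most $C\big((v+K/m)\sqrt{Nu}+KLu\big)$, except with probability $2\exp(-u)$. Take $u=CdL$ and a union bound. ∎

### A.1 Approximating small entries

Set $p=L^2m^{-1/3}$.

**Lemma 3.** *Let $\sqrt{p/c_0}\le\tau\le\tau_0$ and $H=12\alpha R/(p\tau)^2$. Suppose the entries of $H$ are at most $L^{-2}$ in magnitude, its rows and columns have norm at most $L^{-1}p^{-1/2}$, and $\|H\|\le1/p$. With probability at least $1-d^{-2}$, one group implements $R$ with error $\tau^2m^{-1/3}$.*

*Proof.* **Step 1: The rule.** Use Lemma 1 with $\eta=p/(c_0\tau)$, and keep all available inputs. Then $a=\tau z$ with $z_j=\delta_j\xi_j$, where the $\delta_j$ are Bernoulli$(p)$ and the $\xi_j$ are uniform on $[-1,1]$.

Let $\operatorname{clip}$ denote coordinatewise truncation to $[-1,1]$. Keep an available output $i$ with probability $\frac12\big(1+\operatorname{sign}(b_i^0)\operatorname{clip}(Hz)_i\big)$. Given $(a,e)$, the $b_i$ are independent, and
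$$\mathbb E[b\mid a,e]=\tfrac{p\tau}{4}\operatorname{clip}(Hz).$$

**Step 2: Clipping is negligible.** For a unit vector $y$, write
$$Z=\langle y,\operatorname{clip}(Hz)\rangle=\langle H^Ty,z\rangle-r.$$
Given $\delta$, both $Z$ and $r$ are odd, $\|H\|$-Lipschitz functions of $\xi$. Concentration on the cube bounds their $\psi_2$-norms by $C/p$. In particular, $\|\langle b,y\rangle\|_{\psi_2}\le C\tau$.

Bernstein's inequality gives $\Pr(|(Hz)_i|>1)\le2\exp(-cL^2)$. By the Poincaré inequality on the cube,
$$\mathbb Er^2\le C\|H\|^2\sum_iy_i^2\Pr(|(Hz)_i|>1)\le Cp^{-2}\exp(-cL^2).$$
Since $\mathbb Er^4\le(\mathbb Er^2\,\mathbb Er^6)^{1/2}$, both $\mathbb Er^2$ and $\mathbb Er^4$ are at most $m^{-10}$. As $\mathbb Ezz^T=(p/3)I$, we obtain $\|sN\,\mathbb Eba^T-R\|\le m^{-1}$.

**Step 3: Second moments.** Let $w=H^Ty$, so that $\|w\|\le1/p$ and $\|w\|_\infty\le p^{-1/2}$. For a unit vector $x$,
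$$\mathbb E\Big(\sum_j\delta_jw_j^2\Big)\Big(\sum_j\delta_jx_j^2\Big)\le p^2\|w\|^2+p\|w\|_\infty^2\le2.$$
Condition on $\delta$ and apply the Cauchy–Schwarz and Khintchine inequalities. Together with Step 2, this gives
$$\mathbb EZ^2\langle a,x\rangle^2\le C\tau^2,\qquad \mathbb EZ^2\langle e,x\rangle^2\le C\eta^2.$$
Also $\mathbb E[\langle b,y\rangle^2\mid a,e]\le p\tau^2+p^2\tau^2Z^2$. Hence
$$\mathbb E\langle b,y\rangle^2\langle a,x\rangle^2\le Cp^2\tau^4,\qquad \mathbb E\langle b,y\rangle^2\langle e,x\rangle^2\le Cp^2\tau^2\eta^2.$$
The availability of outputs is independent of $(a,e)$, so $\mathbb E[\langle f,y\rangle^2\mid a,e]\le p\eta^2$. Using $|\omega|\le|E|$ and $|\chi|\le2|A|+2|E|$, we conclude that $\mathbb E\langle y,h(x)\rangle^2\le Cp^2\tau^2\eta^2$.

**Step 4: Summing the pairs.** Apply Lemma 2 to $\langle b,y\rangle\langle a,x\rangle$ with $v=Cp\tau^2$ and $K=C\tau^2$. Apply it to $\langle y,h(x)\rangle$ with $v=Cp\tau\eta$ and $K=C\tau\eta$. Since $\tau\eta=p/c_0$, the two errors are $\lesssim\tau^2m^{-1/3}$ and $\lesssim m^{-2/3}$. ∎

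### A.2 Approximating large entries

**Lemma 4.** *Let $1\le t\le m^{1/3}/L$. Suppose $R$ has at most $t$ nonzero entries in each row and column, each of magnitude at most $2t^{-1/2}$. With probability at least $1-d^{-2}$, one group implements $R$ with error $m^{-1/4}$.*

*Proof.* **Step 1: The rule.** Use Lemma 1 with $\tau=\tau_0$ and availability probability $\theta=C_1\alpha^{1/2}t^{-1/4}$, where $C_1$ is a large constant. Then $\eta\asymp\theta$ and $t\theta\le CL^{-1/4}$.

View the support of $R$ as a bipartite graph. Call an edge $(i,j)$ *isolated* if both ends are available and no other vertex adjacent to either end is available. This has probability $\pi_{ij}\ge\theta^2/2$.

Keep both ends of an isolated edge if $|a_j^0|\ge\tau_0/2$, the sign of $a_j^0b_i^0$ is that of $R_{ij}$, and an independent coin of bias $q_{ij}$ succeeds. The kept edges form a matching $M$, and
$$\mathbb E\big[b_ia_j\mathbf 1_{(i,j)\in M}\big]=\tfrac{3}{32}\tau_0^2\,\pi_{ij}q_{ij}\operatorname{sign}R_{ij}.$$
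For $C_1$ large, we can choose $q_{ij}\le1$ so that this equals $\alpha R_{ij}$. Given $M$, the pairs $(a_j,b_i)$ on different edges are independent and centrally symmetric. Hence $\mathbb Eba^T=\alpha R$.

**Step 2: The linear part.** For unit vectors $x,y$, let $X$ be the sum of $x_j^2$ over kept inputs, and $Y$ the sum of $y_i^2$ over kept outputs. Conditioning on $M$ gives
$$\mathbb E\langle b,y\rangle^2\langle a,x\rangle^2\le C\,\mathbb EXY\le C\theta^2.$$
Lemma 2 bounds the linear error by $\lesssim\theta+m^{-1/2}\lesssim m^{-1/4}$.

**Step 3: Removing the diagonal.** Define $h^\circ(x)$ on the kept outputs by
$$h^\circ(x)_i=b_i\,\omega(a_jx_j,e_jx_j)+f_i\,\chi(a_jx_j,e_jx_j),\qquad(i,j)\in M,$$
and let it vanish elsewhere. By homogeneity,
$$\sum_kh_k^\circ(x)=D^+\sigma(x)+D^-\sigma(-x),$$
where the matrices $D^\pm$ are supported on the graph. Each of their entries is a sum of $N$ independent, bounded, centered variables. By Hoeffding's inequality, all entries are at most $\sqrt N d^{1/6}$, except with probability $Cd^2\exp(-cd^{1/3})$. On this event,
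$$s\|D^\pm\|\le2td^{-1/3}\le2m^{-2/3}.$$

**Step 4: The remainder.** Suppose $|E|\le\lambda|A|$ with $\lambda\le1/2$. Then
$$|\omega(A+A',E+E')-\omega(A,E)|\le4\lambda|A'|+|E'|.\tag{1}$$
Indeed, $\omega$ is $1$-Lipschitz in its second argument, so we may take $E'=0$. If $|A'|\le|A|/2$, the difference is zero. Otherwise it is at most $2|E|\le4\lambda|A'|$.

Condition on a nonempty $M$. Let $(i^*,j^*)\in M$ maximize $|x_j|$, and let $Q$ be the sum of $y_i^2x_j^2$ over kept $i,j$ with $(i,j)\notin M$. We claim that
$$\mathbb E\big[\langle y,h(x)-h^\circ(x)\rangle^2\mid M\big]\le C\eta^2Q.\tag{2}$$

First consider the outputs other than $i^*$. Their contributions to $\langle y,h(x)\rangle$ and to $\langle y,h^\circ(x)\rangle$ each have second moment at most $C\eta^2(Y-y_{i^*}^2)X$, by Cauchy–Schwarz and Khintchine. This is at most $2C\eta^2Q$, because $X-x_j^2\ge X/2$ for every kept $j\ne j^*$.

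For the output $i^*$, apply (1) with $A=a_{j^*}x_{j^*}$, $E=e_{j^*}x_{j^*}$ and $\lambda=2\eta/\tau_0$, and use that $\chi$ is Lipschitz. Its contribution has second moment at most $C\eta^2y_{i^*}^2(X-x_{j^*}^2)\le C\eta^2Q$. This proves (2).

If $i,j$ are kept but not matched to each other, then they and their partners are four distinct available vertices. Thus $\mathbb EQ\le t^2\theta^4$. Apply Lemma 2 to the centered variable $\langle y,h(x)-h^\circ(x)\rangle$, with $v=Ct\theta^3$ and $K=C\theta$. The resulting error is
$$\lesssim\alpha^{3/2}t^{1/4}+\theta m^{-1/2}\lesssim m^{-2/3}.\qquad∎$$

### A.3 Proof of Theorem 1

Let $t_*$ be the largest power of four not exceeding $m^{1/3}/L$. For $t=4,16,\dots,t_*$, let $W^{(t)}$ contain the entries of $W$ with magnitude in $(t^{-1/2},2t^{-1/2}]$. The rows and columns of $W$ have norm at most one. Hence Lemma 4 applies to each $W^{(t)}$, and $\|W^{(t)}\|\le2\sqrt t$.

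The remaining matrix $R=W-\sum_tW^{(t)}$ has entries at most $2\sqrt L\,m^{-1/6}$, rows and columns of norm at most one, and $\|R\|\le m^{1/6}$. In Lemma 3, the matrix $H$ is $R$ multiplied by a scalar of order
$$L^{-3}m^{1/6}\tau^{-2}.\tag{3}$$
So that lemma applies with $\tau=\tau_0$. The linear parts of these groups add up to $W$, with a residual of norm $\lesssim m^{-1/4}$.

Now suppose the residual has norm at most $\rho$, where $L^3m^{-1/2}\le\rho\le m^{-1/5}$. Condition on the groups already used. Apply Lemma 3 to the residual, using a new group and $\tau^2=m^{1/6}\rho$. By (3) we have $\|H\|\le L^{-2}$, so all the hypotheses hold. The new residual has norm $\lesssim\rho m^{-1/6}$.

Do this three times, with $\rho=m^{-1/5}$, then $m^{-7/20}$, then $L^3m^{-1/2}$. The final residual has norm $\lesssim m^{-2/3}$.

We have used at most $\lceil L\rceil$ groups, so the total failure probability is at most $1/d$. On $\mathcal N$, their nonlinear parts add up to $\lesssim m^{-2/3}$. The pruned network is $C\sqrt m$-Lipschitz, so passing from $\mathcal N$ to the sphere costs at most $Cm^{-3/2}$. Homogeneity extends the bound to the ball. ∎

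## B Proof of the lower bound

Set $\beta=m^{-4}$ and $r_0=\lceil\log_2(1/\beta)\rceil$. A pruned row of $U$ or pruned column of $V$ is *heavy* if its squared norm is at least $\beta d$. Two nonzero vectors are *neighbors* if the sine of their angle is at most $\kappa$. The small constant $\kappa$ is chosen in the next proof.

### B.1 Pruned rows cannot cancel accurately

**Lemma 5.** *With probability at least $1-d^{-2}$, every row of $U$ has squared norm at most $2d$, and the following holds. Let $u$ be any heavy pruning of a row, and let $u_1,\dots,u_r$ be any prunings of $r\le r_0$ distinct other rows. Write*
$$\|u\|^2=pd,\qquad|\operatorname{supp}u|=\bar pd,\qquad\operatorname{dist}(u,\operatorname{span}\{u_i\})=\Delta\sqrt d.$$

*(a) We have $p\le CL\bar p$ and $\Delta\ge c\,2^{-r}\bar p^{3/2}$.*

*(b) If every $u_i$ is a neighbor of $u$, then $\Delta\ge cL^{-1}32^rp^{3/2}$ and $r<r_0$.*

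*The same statement holds for the columns of $V$.*

*Proof.* **Step 1: Large entries.** By Bernstein's inequality, with probability at least $1-d^{-3}$, every row $z$ satisfies $\|z\|^2\le2d$ and $\sum_jz_j^2\mathbf 1_{z_j^2>CL}\le\beta d/4$. Consequently, for every set $J$ of coordinates,
$$\sum_{j\in J}z_j^2\ge\beta d/2\quad\Longrightarrow\quad|J|\ge\frac cL\sum_{j\in J}z_j^2.\tag{4}$$

**Step 2: A single coordinate.** Let $z_0,\dots,z_r$ be independent with density $\varphi$. For real coefficients $\zeta_i,\lambda_i$ and $t\ge0$, define two events.

- $\Omega_1$: some $I\subseteq[r]$ satisfies $|z_0-\sum_{i\in I}\zeta_iz_i|\le t$.
- $\Omega_2$: $z_0\ne0$, some $I\subseteq[r]$ satisfies $|z_0-\sum_{i\in I}\zeta_iz_i|\le t|z_0|$, and $|z_0-\lambda_iz_i|\le3\kappa|z_0|$ for at least $r/2$ indices $i$.

Conditioning on $z_1,\dots,z_r$ gives $\Pr(\Omega_1)\le C2^rt$.

For $\Omega_2$, assume $r\ge1$ and $t\le1/2$, and condition on $z_0$. Every nonzero multiple of $z_i$ has density at most $C/|y|$ at the point $y$. Each inequality involving a $\lambda_i$ therefore has probability at most $C\kappa$.

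The inequality involving $I$ forces $|\zeta_iz_i/z_0|\ge1/(2r)$ for some $i\in I$. Given the other variables, it also confines $\zeta_iz_i/z_0$ to an interval of length $2t$. These two conditions together have probability at most $Crt$.

Take a union bound over $I$, over $i$, and over a set of at least $r/2-1$ other indices. For a sufficiently small constant $\kappa$, this gives
$$\Pr(\Omega_2)\le4^r\,r\,(Crt)\,(C\kappa)^{r/2-1}\le C'32^{-r}t.$$

**Step 3: Uniformity.** Each event is a fixed Boolean combination of at most $Cm^4$ halfspaces in $\mathbb R^{r+1}$. As $\zeta,\lambda,t$ vary, these events produce at most $d^{m^5}$ patterns on any $2d$ points.

Fix $r+1$ distinct rows of $U$. By the Vapnik–Chervonenkis inequality, the fraction of columns lying in each such event exceeds its probability by at most $\beta^2$, except with probability $Cd^{m^5}\exp(-c\beta^4d)$. Since $d\ge m^{25}$, a union bound makes this hold for all tuples of at most $r_0+1$ rows, with probability at least $1-d^{-3}$.

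**Step 4: Part (a).** The first inequality follows from (4). In particular, $\bar p\ge4\beta^2$. Let $\sum_i\zeta_iu_i$ be the projection of $u$ onto the span, and take $t=c2^{-r}\bar p$. At most $\bar pd/2$ columns lie in $\Omega_1$. On the rest of $\operatorname{supp}u$, the entries of $u-\sum_i\zeta_iu_i$ exceed $t$ in magnitude. Thus $\Delta^2\ge t^2\bar p/2$.

**Step 5: Part (b).** The case $r=0$ follows from $p\le2$. For $r\ge1$, put $\nu=\Delta/\sqrt p\le\kappa$, and choose $\lambda_i$ with $\|u-\lambda_iu_i\|\le\kappa\|u\|$.

Give coordinate $j$ the mass $u(j)^2/\|u\|^2$. By Markov's inequality, the coordinates where $|u-\sum_i\zeta_iu_i|>2\nu|u|$ have mass at most $1/4$. For each $i$, those where $|u-\lambda_iu_i|>3\kappa|u|$ have mass at most $1/9$. Hence those where the latter happens for more than $r/2$ indices have mass at most $2/9$.

The remaining coordinates of $\operatorname{supp}u$ have mass at least $1/2$. Their columns lie in $\Omega_2$ with $t=2\nu$, because an entry of $u_i$ satisfying the second comparison cannot have been pruned. By (4) and Step 3,
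$$cp/L\le C32^{-r}\nu+\beta^2.$$
Since $p\ge\beta$, this gives the bound on $\Delta$. For $r=r_0$ it would give $\nu\ge c\beta^{-4}/L>1$, which is impossible. ∎

### B.2 Pruned rows avoid small subspaces

**Lemma 6.** *There is a constant $c_1>0$ such that the following holds with probability at least $1-d^{-2}$. For every pruning of $U$ and every subspace $E$ of dimension at most $\beta^3d$, at most $\beta d$ heavy rows $u$ satisfy $\operatorname{dist}(u,E)\le c_1\|u\|$.*

*Proof.* If $X$ has density $\varphi$, then for some constant $c_2>0$ and all real $t$,
$$\mathbb E\exp\big(-\min\{t^2,(X-t)^2\}\big)\le\exp(-2c_2^2t^2).$$
For bounded $t$, this follows from $\Pr(|X-t|\le c|t|)\le1/2$. For large $t$, it follows from the tail bound on $X$.

Every pruning $u$ of row $k$ satisfies $\|u-z\|^2\ge\sum_j\min\{z_j^2,(U_{kj}-z_j)^2\}$. So for a fixed vector $z$,
$$\Pr\big(\text{some pruning of row }k\text{ lies within }c_2\|z\|\text{ of }z\big)\le\exp(-c_2^2\|z\|^2).\tag{5}$$

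We may assume that $E$ has dimension $h=\lfloor\beta^3d\rfloor$. Suppose $b=\lceil\beta d\rceil$ heavy rows $u_k$ are close to $E$. Write their projections as $O\xi_k$, where $O$ is a $d\times h$ isometry.

Round $O$ to a $c_1$-net of the operator norm unit ball, which has at most $C^{dh}$ points. Round each $\xi_k$ to a $c_1\sqrt{\beta d}$-net of the ball of radius $\sqrt{2d}$, which has at most $(C/\beta)^h$ points. This ball suffices outside an event of probability $d^{-3}$.

The rounded vectors $z_k$ satisfy $\|u_k-z_k\|\le3c_1\|u_k\|$. For small $c_1$, it follows that $\|u_k-z_k\|\le c_2\|z_k\|$ and $\|z_k\|^2\ge\beta d/4$. By (5) and independence of the rows, the probability of this is at most
$$2^nC^{dh}\big[(C/\beta)^h\exp(-c\beta d)\big]^b\le\exp(-c'\beta^2d^2).\qquad∎$$

### B.3 Proof of Theorem 3

**Step 1: The target.** There is an orthogonal matrix $W$ such that
$$|\langle v,Wu\rangle|\le C\sqrt{\mu\log(3/\mu)}\,\|u\|\|v\|\tag{6}$$
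whenever $0<\mu\le1$ and $u,v$ have at most $\mu d$ nonzero entries. Indeed, for Haar-distributed $W$ and fixed unit vectors, $\Pr(|\langle v,Wu\rangle|>t)\le2\exp(-dt^2/2)$. For each support size $j$, take a union bound over $\binom dj^29^{2j}$ pairs of net points.

Assume the events of Lemmas 5 and 6. Fix any pruning, with rows $u_k$ and columns $v_k$. Let $\epsilon\le1/2$ be its root-mean-square error, and in this proof write $s=\gamma/\sqrt{nd}$. Define
$$A_k=v_ku_k^T,\qquad w_k=u_k/\|u_k\|,\qquad S_k=|\langle v_k,Wu_k\rangle|/d,$$
with $w_k=0$ if $u_k=0$.

**Step 2: Odd and even parts.** The network computes
$$\frac s2\sum_kA_kx+\frac s2F(x),\qquad F(x)=\sum_kv_k|\langle u_k,x\rangle|.$$
Let $G$ be a standard Gaussian vector. Odd and even functions of $G$ are orthogonal, so
$$\Big\|\frac s2\sum_kA_k-W\Big\|_F\le\epsilon\sqrt d,\qquad\big(\mathbb E\|F(G)\|^2\big)^{1/2}\le\frac{2\epsilon d\sqrt n}{\gamma}.\tag{7}$$
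Taking the inner product with $W$ in the first bound gives
$$\frac1n\sum_kS_k\ge\frac1{sn}=\frac1{\gamma\sqrt m}\ge m^{-3/2}.$$

**Step 3: Good neurons.** The matrix $\sum_kw_kw_k^T$ has trace at most $n$. It therefore has at most $\beta^3d$ eigenvalues above $\Lambda=m\beta^{-3}$. Let $\Pi$ be the projection onto the span of the other eigenvectors.

Call $k$ *good* if $u_k$ and $v_k$ are heavy and $\|\Pi w_k\|\ge c_1$. If $u_k$ or $v_k$ is not heavy, then $S_k\le\sqrt{2\beta}$. By Lemma 6, at most $\beta d$ other neurons fail to be good, and each has $S_k\le2$. Hence
$$\frac1n\sum_{k\text{ good}}S_k\ge\frac1{2\gamma\sqrt m}.\tag{8}$$

**Step 4: What the neighbors cannot cancel.** Fix a good $k$. By Lemma 5, the number $r$ of other rows $u_\ell$ that are neighbors of $u_k$ is less than $r_0$. Let $B_k$ be the component of $A_k$ orthogonal to the corresponding matrices $A_\ell$, and put $T_k=\|B_k\|_F/d$. We claim that
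$$T_k\gtrsim S_k^{4/3}.\tag{9}$$

Write $\|u_k\|^2=pd$ and $\|v_k\|^2=qd$, and let $\mu d$ be the larger of their support sizes. Let $\Delta_u\sqrt d$ be the distance of $u_k$ from the span of these $u_\ell$. Let $\Delta_v\sqrt d$ be the distance of $v_k$ from the span of the $v_\ell$ with the same indices. Projecting on the right or on the left gives
$$T_k\ge\max\{\Delta_u\sqrt q,\ \Delta_v\sqrt p\}.$$

Lemma 5(a) gives $p,q\lesssim\mu$. Apply it to the vector with the larger support, and apply Lemma 5(b) to $u_k$. This yields
$$T_k\gtrsim2^{-r}\mu\sqrt{pq},\qquad T_k\gtrsim32^rp^{3/2}q^{1/2}.$$
Multiply the fifth power of the first bound by the second. The factors depending on $r$ cancel, and
$$T_k^6\gtrsim p^4q^3\mu^5\gtrsim(pq\mu)^4.$$
Since $\mu\gtrsim\beta$, inequality (6) gives $S_k\lesssim\sqrt{pq\mu}$. This proves (9).

**Step 5: Other neurons cannot help.** Choose an even $D\asymp L$ such that $\Lambda(1-\kappa^2)^{(D-3)/2}\le\beta$. We use the Hermite expansion of $|t|$, as in the analysis of ReLU kernels [13]. In the orthonormal Hermite basis, its squared coefficient of even degree $D$ is
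$$\frac2\pi\,\frac{((D-3)!!)^2}{D!}\asymp D^{-5/2}.$$
Keeping only this degree, we obtain
$$\|\mathcal T\|_F^2\le CD^{5/2}\,\mathbb E\|F(G)\|^2,\qquad\mathcal T=\sum_\ell A_\ell\otimes w_\ell^{\otimes(D-1)}.\tag{10}$$

We test $\mathcal T$ against
$$\mathcal S=\sum_{k\text{ good}}B_k\otimes(\Pi w_k)^{\otimes2}\otimes w_k^{\otimes(D-3)}.$$
Both $\langle\mathcal S,\mathcal T\rangle$ and $\|\mathcal S\|_F^2$ are expressed through the symmetric matrix
$$K_{k\ell}=\langle\Pi w_k,w_\ell\rangle^2\langle w_k,w_\ell\rangle^{D-3}.$$
By the choice of $\Pi$, we have $\sum_\ell\langle\Pi w_k,w_\ell\rangle^2\le\Lambda$. The part of $K$ on distinct non-neighbors therefore has absolute row sums at most $\beta$, and hence operator norm at most $\beta$.

Put $b^2=\sum_{k\text{ good}}\|B_k\|_F^2$. In $\langle\mathcal S,\mathcal T\rangle$, the terms from distinct neighbors vanish by the definition of $B_k$. The diagonal terms contribute at least $c_1^4b^2$. Since $\sum_\ell\|A_\ell\|_F^2\le4d^2n$,
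$$\langle\mathcal S,\mathcal T\rangle\ge c_1^4b^2-2\beta b\,d\sqrt n.$$
Each good neuron has fewer than $r_0$ neighbors, so $\|\mathcal S\|_F^2\le(r_0+1)b^2$. Cauchy–Schwarz, together with (7) and (10), now gives
$$\Big(\frac1n\sum_{k\text{ good}}T_k^2\Big)^{1/2}=\frac b{d\sqrt n}\le L^C\frac\epsilon\gamma+C\beta.\tag{11}$$

**Step 6: Conclusion.** By (8), (9) and Jensen's inequality, the left side of (11) is $\gtrsim(\gamma\sqrt m)^{-4/3}\ge m^{-2}$. The term $C\beta=Cm^{-4}$ can therefore be absorbed. We obtain $\epsilon\gtrsim\gamma^{-1/3}m^{-2/3}$. ∎

## C Subset sum results and the proof of Theorem 2

We use two published results.

**Gram–Schmidt walk** [15]. *Let $z_1,\dots,z_N$ be vectors of norm at most $B$, and let $\pi\in[0,1]^N$. There is a random $\xi\in\{0,1\}^N$ such that $Y=\sum_i(\xi_i-\pi_i)z_i$ satisfies $\mathbb E\exp\langle y,Y\rangle\le\exp(CB^2\|y\|^2)$ for all $y$.*

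**Random subset sum** [6, Corollary 3.3], in the form used in [4, Appendix C]. *Fix a bounded symmetric distribution that contains a uniform distribution around zero as a mixture component. Given at least $C\log(2/\delta)$ independent samples, with probability at least $1-\delta$, every number in $[-1,1]$ is within $\delta$ of a subset sum.*

Begin by deleting all entries of $U$ outside $[0,1]$ and all entries of $V$ outside $[-1,1]$. The next lemma is a standard argument in the spirit of Kashin [14].

### C.1 Fractional subset sums cover a ball

**Lemma 7.** *Let $a_1,\dots,a_N\in\mathbb R^k$ and $b_1,\dots,b_N\in\mathbb R$ have independent entries, distributed as the truncated entries of $U$ and $V$ respectively. If $N\ge Ck$, then with probability at least $1-\exp(-cN)$, the set*
$$\Big\{\sum_i\pi_ib_ia_i:\ \pi\in[0,1]^N\Big\}$$
*contains the centered ball of radius $c_3N$, for a constant $c_3>0$.*

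*Proof.* The support function of this convex set in the unit direction $x$ is $\sum_i\sigma(b_i\langle a_i,x\rangle)$. It is at least
$$\Phi(x)=\sum_i\min\{\sigma(b_i\langle a_i,x\rangle),1\}.$$
The Paley–Zygmund inequality, applied to $\langle a_1-a_2,x\rangle$, shows that $\Pr(|\langle a_1,x\rangle|\ge c)\ge c$. Since $b_1$ is symmetric and nondegenerate, $\mathbb E\Phi(x)\ge cN$.

Symmetrization and contraction give $\mathbb E\sup_x|\Phi(x)-\mathbb E\Phi(x)|\le4\sqrt{Nk}$. Changing one summand changes this supremum by at most one, so McDiarmid's inequality finishes the proof. ∎

### C.2 Proof of Theorem 2

**Step 1: Allocating neurons.** Let
$$h=\lceil\log_2d\rceil,\qquad T=\min\{h,\lceil C_1\log(1/\epsilon)\rceil\},\qquad\lambda=\log(2d/\epsilon),$$
where $C_1$ is a large constant. At stage $t=0,\dots,T$, partition the inputs into at most $2^t$ dyadic blocks of length at most $d_t=2^{h-t}$.

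Give each block $N_t=\lceil K(d_t+\lambda)\rceil$ new neurons, connected only to that block. Here $K$ is a large constant. At stage zero, increase $N_0$ by $\lceil K/s\rceil$.

Since $2^T(h+1)\le2^h(T+1)$, the total number of neurons is at most $CK\big(d\log(1/\epsilon)+\sqrt{nd}\big)\le n/2$. With probability at least $1-\epsilon/2$, Lemma 7 holds for every output and every block at every stage. This event does not depend on $W$.

**Step 2: Successive rounding.** Let the residual be $W/s$ minus the product constructed so far. We maintain the following invariant. Before stage $t$, each row of the residual, restricted to each block of that stage, has norm at most $c_3N_t$. This holds initially because $1/s\le c_3N_0$.

Lemma 7 expresses each such piece as a fractional subset sum of vectors of norm at most $\sqrt{d_t}$. Round these sums independently with the Gram–Schmidt walk. This determines the second-layer mask for the stage.

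The new residual is $C\sqrt{d_t}$-subgaussian as a vector in $\mathbb R^{d\times d}$. With positive probability, its operator norm is at most $C\sqrt{d_td}$, and every piece has norm at most
$$C\sqrt{d_t(d_t+\lambda)}\le C(d_t+\lambda).$$
For $K$ large, this gives the invariant at the next stage. If $T<h$, the final error is at most $Cs\sqrt{d_Td}\le C2^{-T/2}\le\epsilon$.

**Step 3: Singleton blocks.** If $T=h$, the last blocks are single inputs. At that stage, choose instead a vertex of the set of fractional solutions. It has at most one non-integer coefficient. Dropping that term leaves every entry of the residual in $[-1,1]$.

In this case $\log d\le C\log(1/\epsilon)$, so each input can be given $C\log(2d/\epsilon)$ of the unused neurons. The product of two truncated weights is bounded and symmetric, and it contains a uniform component around zero.

Apply the random subset sum theorem to each of the $d^2$ entries, with $\delta=\epsilon/(2d^2)$. This fails with probability at most $\epsilon/2$. Otherwise, for every $W$, the final operator norm error is at most $sd\delta\le\epsilon$. ∎
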